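\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort,compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\tls}{\hat{\theta}_{\mathrm{ls}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Regret Guarantees for Online Learning in Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the predictive control of an unknown linear system whose time varying costs are revealed a fixed number of steps ahead. For this problem, Muthirayan, Yuan, Kalathil and Khargonekar introduced the Optimistic Model Predictive Control (O-MPC) algorithm and bounded its dynamic regret by $\cO(T^{2/3})$. We give a short proof of their theorem. Its main step is one chain of inequalities, which involves only the first two stages of the optimistic plan. This step replaces the perturbed Lyapunov analysis and the boundedness induction of the original proof, and it works for every preview length $M\ge2$. We also prove the companion theorem for the Certainty Equivalence MPC (CE-MPC) algorithm and the estimation bound that both theorems need. The original proof uses a boundedness condition that its statements omit. We make this condition explicit and show by an example that it cannot be dropped.
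\end{abstract}

\section{Introduction}

A predictive controller plans over a short window, applies the first input of the plan, and then plans again. When the system is unknown, the plans have to be made with a learned model. The resulting loss over $T$ steps is measured by the \emph{dynamic regret}, the excess cost over the best input sequence in hindsight.

Muthirayan, Yuan, Kalathil and Khargonekar \cite{MYKK} obtained $\cO(T^{2/3})$ dynamic regret with a preview whose length does not depend on $T$. Their main result concerns the O-MPC algorithm, which optimizes jointly over the inputs and a confidence set of models. The difficulty is that the selected model changes at every step, while stability is assumed only for the true model. Their proof therefore transfers planned trajectories between models in order to compare consecutive optimal values. This leads to the question, \emph{is it necessary to compare consecutive plans at all?} We show that it is not.

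\textbf{Related work:} Dynamic regret bounds for predictive control of known systems are given in \cite{Li,Yu,Lin}. In \cite{Lale}, the authors study a certainty equivalent controller for an unknown system. Stability and suboptimality under a mismatch between plant and model are studied in \cite{Mold}. The closest work is \cite{MYKK}, which contains the only earlier proof of the O-MPC theorem that we know. We keep its algorithms and its three-term decomposition of the regret, and our bounds on the first two terms are condensed versions of its arguments. The estimator, and the plan of its analysis, are due to Hazan, Kakade and Singh \cite{HKS}. Optimism is a standard device in learning control; see, for example, \cite{AS}.

\textbf{MPC:} For a fixed model, the analysis of MPC from a bound on the cost-to-go is well established \cite{Grimm,GR,GPSW}. Our argument for CE-MPC belongs to this theory, and we claim no novelty for it. Bounding the later stages of a plan by its first stage is also standard \cite[Proposition 3.4]{GPSW}, and the threshold $2$ on the ratio of the cost bounds appears there for plans of length two \cite[Theorem 5.4]{GPSW}. Our observation is that optimism preserves this bound however the model changes, and that below the threshold no other stability argument is needed.

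\textbf{Main Contributions:} We prove the O-MPC theorem of \cite{MYKK} by noting that \emph{the next state simulated by the algorithm is the second state of its current plan}. Optimism bounds the cost of the plan, and hence bounds that state; see \eqref{eq:key}. This removes the spliced input sequence, the choice of a splicing time, the three perturbation estimates for planned trajectories, and the induction that keeps their constants bounded. The conclusions are also sharper. Every $M\ge2$ is allowed, where \cite{MYKK} takes $M$ sufficiently large, and the simulated cost is $\cO(1)$, where \cite{MYKK} obtains $\cO(T^{2/3})$. The only result that we use without proof is McDiarmid's inequality.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, $X^\dagger$ for the pseudoinverse, and $u[j]$ for the $j$th entry of $u$. Constants, including those in $\cO(\cdot)$, may depend on the problem data and the confidence level $\delta$. They do not depend on $t$, $T$ or the random inputs. ``Bounded'' means bounded by such a constant.

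\section{Problem Formulation and Preliminaries}

\subsection{Problem Statement}

The system and its observations are
\begin{equation}
x_{t+1}=A^\star x_t+B^\star u_t,\qquad y_t=x_t+\epsilon_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and a fixed initial state $x_1$. The parameter $\theta^\star=[A^\star,B^\star]$ is unknown. At time $t$, a policy knows the observations so far and the cost functions up to $c_{t+M-1}$. The regret of a policy $\pi$ that produces the trajectory $(x_t,u_t)$ is
\begin{equation}
R_T(\pi)=\sum_{t=1}^T c_t(x_t,u_t)-J_T^\star,
\end{equation}
where $J_T^\star$ is the infimum of the same sum over all input sequences.

\begin{assumption}[System model]\label{as:sys}
$(i)$ $\norm{\theta^\star}_F\le S$ for a known $S$.
$(ii)$ $\rho(A^\star)<1$, and $(A^\star,B^\star)$ is controllable.
$(iii)$ $\norm{\epsilon_t}\le\epsilon_c$ for all $t$.
$(iv)$ On each bounded set, the functions $c_t$ have a common Lipschitz constant.
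\end{assumption}

The noise sequence is fixed before the inputs are drawn. This is the convention of \cite{HKS}, from which \cite{MYKK} takes its estimation bound.

\subsection{Model Predictive Control: Preliminaries}

A \emph{plan} from the state $x$ at time $t$ consists of a model $\theta=[A(\theta),B(\theta)]$ and inputs $\tilde u_t,\dots,\tilde u_{t+M-1}$. Its states are given by $\tilde x_t=x$ and $\tilde x_{k+1}=A(\theta)\tilde x_k+B(\theta)\tilde u_k$, and its cost is
\begin{equation}
\sum_{k=t}^{t+M-1}c_k(\tilde x_k,\tilde u_k).
\end{equation}
The \emph{cost-to-go} $V_t(x;\theta)$ is the least cost of such a plan with model $\theta$. As in \cite{MYKK}, the costs are defined for all $t\ge1$, and minima over plans are taken to be attained.

\begin{assumption}[Stability, for a model $\theta$]\label{as:stab}
There are constants $\ua,\oa>0$ and a continuous function $\sigma\ge0$, with $\sigma(x)\to\infty$ as $\norm{x}\to\infty$, such that for all $x,u,t$,
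\begin{equation*}
c_t(x,u)\ge\ua\,\sigma(x),\qquad V_t(x;\theta)\le\oa\,\sigma(x).
\end{equation*}
\end{assumption}

We regard $\ua,\oa,\sigma$ as problem data and put $r=\oa/\ua$. The assumption implies that $c_t\ge0$ and $r\ge1$.

\section{Algorithms and Regret Performance Guarantees}

We recall the two algorithms of \cite{MYKK}. Each explores for $T_0$ steps and then controls.

\subsection{Exploration Phase}

The inputs $u_1,\dots,u_{T_0}$ are independent and uniform on $\{\pm1\}^m$. With time indexed from $1$, let
\begin{gather*}
N_j=\frac{1}{T_0-n}\sum_{t=1}^{T_0-n}y_{t+j+1}u_t^\top,\qquad 0\le j\le n,\\
\widetilde C_0=[N_0,\dots,N_{n-1}],\qquad \widetilde C_1=[N_1,\dots,N_n].
\end{gather*}
The estimate is $\tls=[\hat A,\hat B]$, where $\hat A=\widetilde C_1\widetilde C_0^\dagger$ and $\hat B=N_0$.

Let $c_\rho>0$ and $\gamma_\rho\in(0,1]$ satisfy $\norm{(A^\star)^k}\le c_\rho(1-\gamma_\rho)^k$ for $k\ge0$, and put $G=c_\rho/\gamma_\rho$. Then
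\begin{equation}\label{eq:G}
\sum_{k\ge0}\norm{(A^\star)^k}\le G.
\end{equation}
For $\delta\in(0,1)$, put $\Lambda=\log(mn^2/\delta)$ and $D=\epsilon_c+\sqrt m\,GS$. The confidence set of \cite{MYKK} is
\begin{equation*}
\widehat\Theta=\{\theta:\norm{\theta-\tls}_F\le\beta\},\quad
\beta^2=\frac{2000\,mn^2\kappa^8D^2\Lambda}{T_0},
\end{equation*}
where $\kappa$ is a sufficiently large constant. Writing $C_0=[B^\star,\dots,(A^\star)^{n-1}B^\star]$, we may take any
\begin{equation*}
\kappa\ge\max\{1,\ \norm{A^\star},\ \norm{(C_0C_0^\top)^{-1}},\ (\log2)/\Lambda\}.
\end{equation*}
The last entry is redundant when $\delta\le1/2$. Let $\cE$ denote the event $\theta^\star\in\widehat\Theta$.

\begin{proposition}\label{p:est}
Under Assumption \ref{as:sys}, $\mathbb{P}(\cE)>1-\delta$ for all sufficiently large $T_0$.
\end{proposition}

The proofs of all the propositions are in the Appendix.

\subsection{Control Phase}

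Both algorithms maintain a simulated state, starting from $\hat x_{T_0+1}=y_{T_0+1}$. At each time $t>T_0$, they select a plan of least cost from $\hat x_t$.

\subsubsection{CE-MPC Algorithm}
The policy $\pi_{\mathrm{ce}}$ minimizes over the plans with model $\tls$.

\subsubsection{O-MPC Algorithm}
The policy $\pi_{\mathrm{o}}$ minimizes over the plans with any model in $\widehat\Theta$.

In either case, let $\hat\theta_t$ be the model of the selected plan and $W_t$ its cost. The first input $u_t$ of the plan is applied to the system, and the simulated state becomes
\begin{equation}\label{eq:update}
\hat x_{t+1}=A(\hat\theta_t)\hat x_t+B(\hat\theta_t)u_t.
\end{equation}

The proofs in \cite{MYKK} use the following two properties, although the theorems there do not list them.

\begin{assumption}[Boundedness]\label{as:bdd}
$(i)$ $\sup_t c_t(0,0)<\infty$.
$(ii)$ For every $b$ there is a constant $d$ such that, on $\cE$ and for large $T$, $\norm{\hat x_t}\le b$ implies $\norm{u_t}\le d$.
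\end{assumption}

\subsection{Regret Performance Guarantees}

In both theorems, $T_0=\lceil T^{2/3}\rceil$.

\begin{theorem}[Regret of the CE-MPC Algorithm]\label{t:ce}
Let Assumptions \ref{as:sys} and \ref{as:bdd} hold, let $\tls$ satisfy Assumption \ref{as:stab}, and let $M>(r-1)^2+1$. Then, for all sufficiently large $T$, with probability greater than $1-\delta$,
\begin{equation*}
R_T(\pi_{\mathrm{ce}})\le\cO(T^{2/3}).
\end{equation*}
\end{theorem}

\begin{theorem}[Regret of the O-MPC Algorithm]\label{t:o}
Let Assumptions \ref{as:sys} and \ref{as:bdd} hold, let $\theta^\star$ satisfy Assumption \ref{as:stab} with $r<2$, and let $M\ge2$. Then, for all sufficiently large $T$, with probability greater than $1-\delta$,
\begin{equation*}
R_T(\pi_{\mathrm{o}})\le\cO(T^{2/3}).
\end{equation*}
\end{theorem}

\begin{remark}
These are Theorems 1 and 2 of \cite{MYKK}, with weaker conditions on the preview. There, the first requires $M>r^2+1$. The second also assumes $r<2$, and asserts only that a suitable $M$ exists.
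\end{remark}

\begin{remark}
Assumption \ref{as:bdd} asks for nothing beyond what the original proof uses. Part $(i)$ is used in the proof of \cite[Proposition 2]{MYKK}. Part $(ii)$ is asserted in the proof of \cite[Proposition 4]{MYKK} by appeal to \cite[Theorem 1.17]{RW}, whose level-boundedness hypothesis does not follow from Assumptions \ref{as:sys} and \ref{as:stab}. Section \ref{s:ex} shows that Assumption \ref{as:bdd} is automatic if $B^\star$ has full column rank or the costs are coercive in the input. It also shows that both theorems are false if the assumption is simply deleted.
\end{remark}

\section{Regret Analysis}

Since $J_T^\star\ge0$, we have
\begin{align}
R_T(\pi)\le{}&\underbrace{\sum_{t=1}^{T_0}c_t(x_t,u_t)}_{\mathrm{Term~I}}
+\underbrace{\sum_{t=T_0+1}^{T}\big(c_t(x_t,u_t)-c_t(\hat x_t,u_t)\big)}_{\mathrm{Term~II}}\nonumber\\
&+\underbrace{\sum_{t=T_0+1}^{T}c_t(\hat x_t,u_t)}_{\mathrm{Term~III}}.\label{eq:split}
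\end{align}

\subsection{Regret of Term I}

Term I is the cost of exploration. A stable system with bounded inputs has bounded states, so each step has bounded cost.

\begin{proposition}[Regret of Term I]\label{p:I}
Under Assumptions \ref{as:sys} and \ref{as:bdd}$(i)$, $\mathrm{Term~I}\le\cO(T_0)$ and $\hat x_{T_0+1}$ is bounded.
\end{proposition}

\subsection{Regret of Term II}

Term II compares the true trajectory with the simulated one. Their difference obeys a stable recursion driven by the estimation error. One statement covers both algorithms.

\begin{proposition}[Regret of Term II]\label{p:II}
Let Assumptions \ref{as:sys} and \ref{as:bdd} hold, and let some model satisfy Assumption \ref{as:stab}. On $\cE$ and for large $T$, if $\mathrm{Term~III}\le\cO(1)$, then $\mathrm{Term~II}\le\cO(T/\sqrt{T_0})$.
\end{proposition}

\subsection{Regret of Term III}

Term III is the simulated cost. For CE-MPC the model is fixed, and the classical argument of \cite{Grimm,GR} gives a telescoping sum.

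\begin{proposition}[Regret of Term III for CE-MPC]\label{p:IIIce}
Let $\tls$ satisfy Assumption \ref{as:stab}, let $M>(r-1)^2+1$, and put $a=1-(r-1)^2/(M-1)$. Then, for $\pi_{\mathrm{ce}}$,
\begin{equation*}
\mathrm{Term~III}\le\oa\,\sigma(\hat x_{T_0+1})/a.
\end{equation*}
\end{proposition}

For O-MPC we depart from \cite{MYKK} and never compare $W_{t+1}$ with $W_t$. The first stage of the plan costs at least $\ua\sigma(\hat x_t)$, and by optimism the whole plan costs at most $r$ times this amount. When $r<2$, what remains for the second stage forces $\sigma(\hat x_t)$ to contract. The argument uses neither the size of $\widehat\Theta$ nor any Lipschitz or boundedness property.

\begin{proposition}[Regret of Term III for O-MPC]\label{p:IIIo}
Let $\theta^\star$ satisfy Assumption \ref{as:stab} with $r<2$, and let $M\ge2$. Then, for $\pi_{\mathrm{o}}$ and on $\cE$,
\begin{equation*}
\mathrm{Term~III}\le\oa\,\sigma(\hat x_{T_0+1})/(2-r).
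\end{equation*}
\end{proposition}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorems \ref{t:ce} and \ref{t:o}]
By Proposition \ref{p:est}, it suffices to work on $\cE$. Proposition \ref{p:I} bounds Term I and, since $\sigma$ is continuous, gives $\sigma(\hat x_{T_0+1})=\cO(1)$. Hence Term III is $\cO(1)$, by Proposition \ref{p:IIIce} for $\pi_{\mathrm{ce}}$ and by Proposition \ref{p:IIIo} for $\pi_{\mathrm{o}}$. Proposition \ref{p:II} now applies, and \eqref{eq:split} gives $R_T\le\cO(T_0+T/\sqrt{T_0})=\cO(T^{2/3})$.
\end{proof}

\section{Examples}\label{s:ex}

We give three examples on the role of Assumption \ref{as:bdd}. They are not used in the proofs of the theorems.

For the first two, suppose that the other hypotheses of either theorem hold, and work on $\cE$. Call a plan from $x$ \emph{cheap} if its model lies in $\widehat\Theta$ and its cost is at most $\oa\sigma(x)$. To verify Assumption \ref{as:bdd}, it suffices to bound the first input $v$ of every cheap plan with $\norm{x}\le b$. Indeed, the plans selected by the algorithm are cheap, which gives $(ii)$. Assumption \ref{as:stab} also provides a cheap plan from $0$ at every time. Thus $c_t(0,v)\le\oa\sigma(0)$ for a bounded $v$, and Assumption \ref{as:sys}$(iv)$ gives $(i)$.

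\textit{Example 1 (coercive costs):} Suppose that $c_t(x,u)\to\infty$ as $\norm{u}\to\infty$, uniformly in $t$ and in bounded $x$. Then $c_t(x,v)\le\oa\sigma(x)$ bounds $v$.

\textit{Example 2 (full column rank):} Suppose that $B^\star$ has rank $m$, as it does for every controllable single-input system. The second state of a cheap plan satisfies $\sigma(A(\theta)x+B(\theta)v)\le r\sigma(x)$, so $B(\theta)v$ is bounded. Since $\norm{B(\theta)-B^\star}\le2\beta$, the least singular value of $B(\theta)$ is at least half that of $B^\star$ for large $T$. Hence $v$ is bounded.

\textit{Example 3 (failure without Assumption \ref{as:bdd}):} Take $n=1$, $m=2$, $A^\star=0$, $B^\star=[1,0]$, $x_1=0$, no noise, and
\begin{equation*}
c_t(x,u)=|x|\big(2+\min\{1,|u[1]-t^2|\}\big).
\end{equation*}
Assumption \ref{as:sys} holds. Zero inputs show that $J_T^\star=0$ and that $\theta^\star$ satisfies Assumption \ref{as:stab} for every $M$, with $\sigma(x)=|x|$, $\ua=2$ and $\oa=3$.

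At $t=T_0+1$ we have $|\hat x_t|=1$. Every plan therefore costs at least $2$, and equality requires $\tilde u_t[1]=t^2$. The ball $\widehat\Theta$ contains a model in which the second input has a nonzero coefficient. With this model, a plan can set $\tilde u_t[1]=t^2$, choose $\tilde u_t[2]$ to reach $0$, and stay there, at total cost $2$. So every minimizer has $u_t[1]=t^2$. Then $x_{t+1}=t^2$, and for $T\ge T_0+2$ every outcome has
\begin{equation*}
R_T(\pi_{\mathrm{o}})\ge2t^2\ge2T^{4/3}.
\end{equation*}
The same holds for $\pi_{\mathrm{ce}}$ when $T_0$ is even. In that case $\hat B[1]=1$, so $\tls$ satisfies Assumption \ref{as:stab} with the same constants, and $\hat B[2]\ne0$ because it is an average of an odd number of signs.

\section{Conclusion}

We have derived the $\cO(T^{2/3})$ regret bound for O-MPC from a one-step contraction of the simulated state. The contraction needs only that the true model is among those available to the planner. The size of the estimation error enters once, when the simulated trajectory is compared with the true one.

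\appendices

\section{Proofs for the Regret Analysis}

\subsection{Proof of Proposition \ref{p:I}}

\begin{proof}
By \eqref{eq:G}, $\norm{x_t}\le G(\norm{x_1}+\sqrt m\,S)$ for $t\le T_0+1$. Hence $\hat x_{T_0+1}=x_{T_0+1}+\epsilon_{T_0+1}$ is bounded. The pairs $(x_t,u_t)$ with $t\le T_0$ lie in a fixed ball, on which the costs are uniformly bounded above by Assumptions \ref{as:sys}$(iv)$ and \ref{as:bdd}$(i)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:II}}

\begin{proof}
Let $T_0<t\le T$. Since $\ua\sigma(\hat x_t)\le\mathrm{Term~III}\le\cO(1)$, the state $\hat x_t$ is bounded. By Assumption \ref{as:bdd}$(ii)$, the column vector $z_t=(\hat x_t,u_t)$ has norm at most a constant $Z$. By \eqref{eq:update}, the error $e_t=x_t-\hat x_t$ satisfies
\begin{equation*}
e_{t+1}=A^\star e_t+(\theta^\star-\hat\theta_t)z_t,\qquad \norm{e_{T_0+1}}\le\epsilon_c.
\end{equation*}
On $\cE$ we have $\norm{\theta^\star-\hat\theta_t}\le2\beta$, so
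\begin{equation*}
\norm{e_t}\le\epsilon_c\norm{(A^\star)^{t-T_0-1}}+2\beta GZ.
\end{equation*}
In particular, $(x_t,u_t)$ and $(\hat x_t,u_t)$ lie in a fixed ball. If $L$ is the Lipschitz constant of the costs on that ball, summation gives $\mathrm{Term~II}\le LG(\epsilon_c+2\beta ZT)=\cO(T/\sqrt{T_0})$.
\end{proof}

\subsection{Proof of Proposition \ref{p:IIIce}}

\begin{proof}
Let $\ell_0,\dots,\ell_{M-1}$ be the stage costs of the plan selected at time $t$. Their sum is $W_t\le\oa\sigma(\hat x_t)\le r\ell_0$, so $\ell_j\le(r-1)\ell_0/(M-1)$ for some $j\ge1$.

From $\hat x_{t+1}$, follow this plan until it reaches $\tilde x_{t+j}$, and then use the first $M-j+1$ inputs of an optimal plan from that state. The second part costs at most $\oa\sigma(\tilde x_{t+j})\le r\ell_j$. Therefore
\begin{align*}
W_{t+1}&\le\ell_1+\dots+\ell_{j-1}+r\ell_j\\
&\le W_t-\ell_0+(r-1)\ell_j\le W_t-a\ell_0.
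\end{align*}
Since $\ell_0=c_t(\hat x_t,u_t)$, summing over $t$ gives $a\cdot\mathrm{Term~III}\le W_{T_0+1}\le\oa\sigma(\hat x_{T_0+1})$.
\end{proof}

\subsection{Proof of Proposition \ref{p:IIIo}}

\begin{proof}
By \eqref{eq:update}, the first two states of the plan selected at time $t$ are $\hat x_t$ and $\hat x_{t+1}$. Since $M\ge2$ and $\theta^\star\in\widehat\Theta$,
\begin{equation}\label{eq:key}
\ua\sigma(\hat x_t)+\ua\sigma(\hat x_{t+1})\le W_t\le V_t(\hat x_t;\theta^\star)\le\oa\sigma(\hat x_t).
\end{equation}
Thus $\sigma(\hat x_{t+1})\le(r-1)\sigma(\hat x_t)$, and so
\begin{equation*}
c_t(\hat x_t,u_t)\le W_t\le\oa\,(r-1)^{t-T_0-1}\sigma(\hat x_{T_0+1}).
\end{equation*}
As $0\le r-1<1$, summing the geometric series proves the claim.
\end{proof}

\section{Proof of Proposition \ref{p:est}}

We follow the plan of \cite{HKS}, but obtain concentration from McDiarmid's inequality \cite{McD}: if $f$ is a real function of $K$ independent random variables, and changing any one of them changes $f$ by at most $h$, then for $s>0$,
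\begin{equation*}
\mathbb{P}(|f-\mathbb{E}f|\ge s)\le2\exp\big(-2s^2/(Kh^2)\big).
\end{equation*}

\begin{proof}
Put $\tau=T_0-n$ and $\eta=D\sqrt{\kappa\Lambda/T_0}$. Take $T_0$ so large that $\tau\ge T_0/\sqrt2$.

First let $x_1=0$, so that $\norm{y_t}\le D$ for $t\le T_0+1$. The inputs are independent, centered and have identity covariance, which gives $\mathbb{E}N_j=(A^\star)^jB^\star$. Changing one input vector changes an entry of $\tau N_j$ by at most $2D$ through the factor $u_t^\top$. By \eqref{eq:G}, it changes the entry by at most $2\sqrt m\,GS\le2D$ through the observations. Apply the inequality with $K=T_0$, $h=4D/\tau$ and $s=8\eta$. There are at most $2mn^2$ entries in $N_0,\dots,N_n$, so all of them are within $8\eta$ of their means, except with probability at most
\begin{equation*}
4mn^2e^{-4\kappa\Lambda}\le4mn^2e^{-\Lambda}\,2^{-3}=\delta/2.
\end{equation*}
A nonzero $x_1$ changes each entry by at most $G\norm{x_1}/\tau$, which is less than $\eta$ for large $T_0$.

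Consequently, with probability greater than $1-\delta$, the matrices
\begin{equation*}
E_0=\widetilde C_0-C_0,\quad E_1=\widetilde C_1-A^\star C_0,\quad \hat B-B^\star
\end{equation*}
have Frobenius norm at most $\xi=9n\sqrt m\,\eta$. The $n$th singular value of $C_0$ is at least $1/\sqrt\kappa$, and $\xi\le1/(2\sqrt\kappa)$ for large $T_0$. Then $\widetilde C_0$ has full row rank, $\norm{\widetilde C_0^\dagger}\le2\sqrt\kappa$, and
\begin{equation*}
\hat A-A^\star=(E_1-A^\star E_0)\widetilde C_0^\dagger.
\end{equation*}
Hence $\norm{\hat A-A^\star}_F\le4\kappa^{3/2}\xi$, and
\begin{equation*}
\norm{\tls-\theta^\star}_F^2\le17\kappa^3\xi^2=\frac{1377\,mn^2\kappa^4D^2\Lambda}{T_0}\le\beta^2.\qedhere
\end{equation*}
\end{proof}

\end{document}
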